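# On The Age Of Information With Packet Management: A Short Derivation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Costa, Codreanu and Ephremides found the *average age* and the distribution of the *peak age* for three status update queues with Poisson arrivals and exponential service: M/M/1/1, M/M/1/2, and M/M/1/2\* (replacement of the waiting packet). We give a short proof of these results for all arrival and service rates. By a known identity, the average age is the mean time from a given instant until some packet generated after that instant is delivered. We observe that, in all three queues, this time consists of one wait for an arrival and at most three waits for a service completion. Each average age is then read off from the distribution of the queue length, with no areas, second moments, correlations or packet delays to calculate. The same description gives the peak age as a mixture of sums of independent exponential variables.

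## I. Introduction

A monitor that follows a remote process through status updates can act only on the last sample it has received. The *age of information* measures how old that sample is [2]. Since samples grow stale in a queue, a source can often keep the monitor better informed by discarding some of them.

Costa, Codreanu and Ephremides [1] quantified this effect for three packet management policies, assuming Poisson arrivals and one non-preemptive exponential server. Their main result gives, for each policy, the *average age* and the distribution and mean of the *peak age*. This paper proves that result by a shorter route.

The main difficulty in [1] is that the time a packet spends in the system is correlated with the next interdeparture time. Under replacement, one must also condition on the packet not being discarded. We avoid both calculations by asking how long it takes until *some* packet generated from now on is delivered. It does not matter which packet that is, so replacements among new packets can be ignored. For all three policies the answer gives

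$$
\text{average age}=\frac1\lambda+\frac{1+\mathbb P(B)+\mathbb P(C)}{\mu}.
$$

Here $\lambda$ and $\mu$ are the arrival and service rates. The event $B$ is that the stationary system is currently blocking arrivals, and $C$ is that the next admitted packet finds the server busy. Both probabilities follow at once from the distribution of the queue length.

### A. Related Work

The calculation in [1] follows the graphical method of [2], which divides the area under the age curve into trapezoids. It requires the effective arrival rate, the second moment of the interdeparture time, and the correlation mentioned above.

Several general methods were developed later; see the survey [3]. Inoue, Masuyama, Takine and Tanaka [4] express the age distribution through those of the delay and the peak age, so that the average age comes from two second moments. The stochastic hybrid systems method of Yates and Kaul [5] obtains it from a linear system of age balance equations. Kesidis, Konstantopoulos and Zazanis [6] treat queues with one waiting position and general service times by Palm calculus.

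The shortest earlier derivation we know is that of Xu, Hou and Gautam [7], whose vacation models contain the first and third policies as special cases. They cut time at the starts of service and write the peak age as an independent sum of a waiting time, a cycle and a service time. Their average age is still an area calculation, which needs two moments of the cycle and the mean waiting time of a delivered packet. Our proof of the average age needs none of these three quantities. For the peak age we use their cut, and equation (5) below is a form of their decomposition. The waiting time under replacement, which they obtain by summing over the number of arrivals, is identified here as a single gap of a Poisson process.

The identity between the stationary age and the time until a fresh delivery is not new. It appears in Dadlani, Senthil Kumar, Ardakanian and Nikolaidis [8, eq. (12)], who evaluate that time for unreliable parallel servers with absorbing Markov chains and matrix equations. We include its short proof. Our contribution is the description of that time at the start of Section IV, which covers the three policies together and leaves no equations to solve.

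### B. Organization

Section II describes the queues. Section III expresses both metrics through one random time. Section IV derives the results for each queue and collects them in a theorem. Section V compares the policies, and Section VI concludes. The only outside tools are standard properties of Poisson processes and birth–death chains, and the ergodic theorem.

## II. Problem Statement and System Model

Packets are generated, and arrive at the source, according to a Poisson process of rate $\lambda>0$. A single server transmits them without preemption. Service times are exponential with rate $\mu>0$, independent of each other and of the arrivals. A packet that finds the server idle starts service at once. Otherwise one of three policies applies.

**(i) M/M/1/1.** The packet is discarded.

**(ii) M/M/1/2.** The packet takes the single waiting position if it is free, and is discarded if it is not.

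**(iii) M/M/1/2\*.** The packet takes the single waiting position, and any previous occupant is discarded.

Only delivered packets are indexed. Packet $k$ is generated at $t_k$, starts service at $s_k$, and is delivered at $t_k'$. Its waiting time is $W_k=s_k-t_k$. We let $s_1$ be the first start of service after time $0$.

**Definition 1 (Age of Information).** The age at time $t$ is $\Delta(t)=t-\max\{t_k:t_k'\le t\}$.

Throughout, we write

$$
\nu=\lambda+\mu,\qquad p=\frac{\lambda}{\nu},\qquad q=\frac{\mu}{\nu},\qquad D=\lambda^2+\lambda\mu+\mu^2. \tag{1}
$$

We use the standard representation of the server by an independent Poisson process of *ticks*, of rate $\mu$. At each tick the packet in service, if any, is delivered. Arrivals and ticks together are called *points*. After any fixed time or finite stopping time, the following hold independently of the past:

- The gaps between points are independent exponential variables of rate $\nu$.
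- Each point is an arrival with probability $p$ and a tick with probability $q$, independently of the other labels and of all the gaps.

Let both processes run on the whole real line. Every finite pattern of labels occurs infinitely often in both directions, and two consecutive ticks empty the system. Hence the points up to time $t$ determine the queue and the age at time $t$, and these processes are stationary and ergodic. We work with this version. A queue started in any other state agrees with it after two consecutive ticks, and the ages agree from the next delivery on.

The number $L(t)$ of packets in the system is a birth–death chain, since a replacement does not change it. Its stationary probabilities $\pi_j$ are proportional to $(\lambda/\mu)^j$. Thus $\pi_1=p$ under policy (i), while under policies (ii) and (iii)

$$
\pi_2=\frac{\lambda^2}{D}=\frac{p^2}{1-pq},\qquad (\pi_1+\pi_2)\,p=\pi_2. \tag{2}
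$$

*Notation:* $X_\theta,X_\theta',X_\theta''$ are exponential variables of rate $\theta$, and $I$ is a Bernoulli variable of mean $p$. All such variables in one expression are independent. Equality in distribution is written $\overset{d}{=}$.

## III. Metrics for Age of Information

Both metrics will be obtained from the following quantity.

**Definition 2 (Refresh Time).** Given an instant $s$, call a packet *fresh* if it is generated strictly after $s$. The refresh time $F(s)$ is the time from $s$ until the first delivery of a fresh packet.

### A. Average Age

The average age is $\Delta=\lim_{\tau\to\infty}\tau^{-1}\int_0^\tau\Delta(t)\,dt$. By the ergodic theorem, it equals $\mathbb E[\Delta(0)]$ almost surely.

For $x>0$, the events $\{F(0)>x\}$ and $\{\Delta(x)\ge x\}$ both say that no packet generated after time $0$ has been delivered by time $x$. As in [8], stationarity gives

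$$
\mathbb P(F(0)>x)=\mathbb P(\Delta(x)\ge x)=\mathbb P(\Delta(0)\ge x). \tag{3}
$$

Integrating over $x$, we obtain

$$
\Delta=\mathbb E[F(0)]. \tag{4}
$$

### B. Peak Age

**Definition 3 (Peak Age).** The $k$th peak age is the age just before the $k$th delivery, $A_k=t_k'-t_{k-1}$.

We take $k\ge3$, so that the starts of service $s_{k-2}$ and $s_{k-1}$ are stopping times. The distribution of $A_k$ will turn out not to depend on $k$, so it is the steady state distribution. As in [1], $\psi$ denotes the event that packet $k-1$ leaves the system empty, and $\bar\psi$ its complement.

When packet $k-1$ starts service, it is alone in the system. Therefore packet $k$ is the first delivered packet generated after $s_{k-1}$, and

$$
A_k=W_{k-1}+F(s_{k-1}). \tag{5}
$$

The waiting time $W_{k-1}$ is known at time $s_{k-1}$, whereas $F(s_{k-1})$ and $\psi$ depend only on the later gaps and labels. So $W_{k-1}$ is independent of the pair $(F(s_{k-1}),\psi)$.

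## IV. Characterizing Average Age and Peak Age for the Three Queuing Models

Let $s$ be time $0$ or a start of service after it. Under each policy, $F(s)$ consists of four consecutive stages.

1. If arrivals are being blocked at time $s$, wait for a tick, which frees a position. Call this event $B$. It means that the system is full under (i) or (ii), and it never occurs under (iii).
2. Wait for an arrival. This is the first fresh packet to be admitted.
3. If that packet finds the server busy, wait for a tick. Call this event $C$. The waiting position holds a fresh packet throughout this stage, whether or not replacements occur.
4. A fresh packet is now in service for the first time. Wait for a tick, which delivers it.

Each stage starts at a stopping time, at which it is known whether the stage is needed. A wait for an arrival has mean $1/\lambda$, and a wait for a tick has mean $1/\mu$. Hence

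$$
\mathbb E[F(s)]=\frac1\lambda+\frac{1+\mathbb P(B)+\mathbb P(C)}{\mu}. \tag{6}
$$

We now apply (4)–(6) to each model. The peak age distributions are obtained in terms of independent exponential variables, for all $\lambda,\mu>0$.

To recover the expressions printed in [1], we also expand these distributions for $\lambda\ne\mu$, writing $r=\mu/(\lambda-\mu)$. This step is mechanical. The Laplace transform of $X_\theta$ is $\theta/(z+\theta)$. A partial fraction $c_0/(z+\theta)+c_1/(z+\theta)^2$ contributes $(c_0+c_1a)e^{-\theta a}$ to the density, and $(c_0/\theta+c_1/\theta^2+c_1a/\theta)e^{-\theta a}$ to the probability of exceeding $a\ge0$.

### A. M/M/1/1 Queue

#### 1) Average Age

At time $0$ we have $\mathbb P(B)=\pi_1=p$. An admitted packet never finds the server busy, so $\mathbb P(C)=0$. By (4) and (6),

$$
\boxed{\;\Delta_{M/M/1/1}=\frac1\lambda+\frac{1+p}{\mu}=\frac1\lambda+\frac2\mu-\frac1{\lambda+\mu}.\;} \tag{7}
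$$

#### 2) Peak Age

Here $W_{k-1}=0$. From $s_{k-1}$, stage 1 is always needed and stage 3 never is. By (5),

$$
A_k\overset d=X_\mu+X_\lambda+X_\mu',\qquad \mathbb E[A_k]=\frac1\lambda+\frac2\mu. \tag{8}
$$

The transform is $\lambda\mu^2/[(z+\lambda)(z+\mu)^2]$. For $\lambda\neq\mu$, the density and the tail are therefore

$$
\begin{aligned}
f(a)&=\lambda r^2\left(e^{-\lambda a}-e^{-\mu a}+(\lambda-\mu)a\,e^{-\mu a}\right),\\
\mathbb P(A_k>a)&=r^2e^{-\lambda a}+\left(1-r^2+\lambda ra\right)e^{-\mu a}.
\end{aligned} \tag{9}
$$

### B. M/M/1/2 Queue

#### 1) Average Age

At time $0$ we have $\mathbb P(B)=\pi_2$. Stage 2 starts with one packet in the system with probability $\pi_1+\pi_2$, and with none otherwise. The event $C$ occurs exactly when there is one and the next point is an arrival. So $\mathbb P(C)=(\pi_1+\pi_2)p=\pi_2$ by (2). Since $1-\pi_2=\mu\nu/D$,

$$
\boxed{\;\Delta_{M/M/1/2}=\frac1\lambda+\frac{1+2\pi_2}{\mu}=\frac1\lambda+\frac3\mu-\frac{2(\lambda+\mu)}{\lambda^2+\lambda\mu+\mu^2}.\;} \tag{10}
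$$

#### 2) Peak Age

The first point after $s_{k-1}$ comes after a time $X_\nu$. If it is a tick, then $\psi$ occurs, and it remains to wait for an arrival and then a tick. If it is an arrival, then $\bar\psi$ occurs, and it remains to wait for two ticks. Thus $\mathbb P(\psi)=q$ and

$$
F(s_{k-1})\overset d=
\begin{cases}
X_\nu+X_\lambda+X_\mu&\text{given }\psi,\\
X_\nu+X_\mu+X_\mu'&\text{given }\bar\psi.
\end{cases} \tag{11}
$$

From $s_{k-1}$, the event $B$ is impossible and $C=\bar\psi$. So (6) gives $\mathbb E[F(s_{k-1})]=1/\lambda+(1+p)/\mu$.

Packet $k-1$ has to wait exactly when the first point after $s_{k-2}$ is an arrival. It is then that arrival, and it waits for a tick. Hence $W_{k-1}\overset d=IX_\mu$.

Moreover, $X_\nu+IX_\mu\overset d=X_\mu$. Indeed, waiting for a tick means waiting for the next point and, if that point is an arrival, waiting for a tick again. Adding $W_{k-1}$ to (11) now yields

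$$
A_k\overset d=
\begin{cases}
X_\lambda+X_\mu+X_\mu'&\text{given }\psi,\\
X_\mu+X_\mu'+X_\mu''&\text{given }\bar\psi,
\end{cases}
\qquad
\mathbb E[A_k]=\frac1\lambda+\frac{1+2p}{\mu}=\frac1\lambda+\frac3\mu-\frac2{\lambda+\mu}. \tag{12}
$$

For $\lambda\ne\mu$, the conditional density $f(a|\psi)$ is the one in (9), and $f(a|\bar\psi)=\tfrac12\mu^3a^2e^{-\mu a}$. Mixing the two tails with weights $q$ and $p$ gives

$$
\mathbb P(A_k>a)=qr^2e^{-\lambda a}+\left(1-qr^2+p\lambda ra+\tfrac12p\mu^2a^2\right)e^{-\mu a}. \tag{13}
$$

### C. M/M/1/2\* Queue

#### 1) Average Age

Now $\mathbb P(B)=0$. From time $0$, the event $C$ occurs exactly when fewer than $L(0)$ ticks precede the first arrival. By (2),

$$
\mathbb P(C)=\pi_1p+\pi_2(p+qp)=\pi_2(1+pq)=2\pi_2-p^2.
$$

So the average age is that of (10) reduced by $p^2/\mu$. Since $p^2=1-q-pq$, this reduction equals $1/\mu-1/\nu-\lambda/\nu^2$, and

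$$
\boxed{\;\Delta_{M/M/1/2^*}=\frac1\lambda+\frac2\mu+\frac{\lambda}{(\lambda+\mu)^2}+\frac1{\lambda+\mu}-\frac{2(\lambda+\mu)}{\lambda^2+\lambda\mu+\mu^2}.\;} \tag{14}
$$

#### 2) Peak Age

The argument for (11) and its mean does not depend on which fresh packet is delivered, so it applies unchanged. Only the waiting time differs.

Suppose that the first tick after $s_{k-2}$ is the $J$th point. If $J=1$, packet $k-1$ does not wait. If $J\ge2$, which has probability $p$, packet $k-1$ is the arrival at point $J-1$, and its waiting time is the $J$th gap. The index $J$ depends only on the labels, which are independent of the gaps. Hence $W_{k-1}\overset d=IX_\nu'$. By (5) and (11),

$$
A_k\overset d=
\begin{cases}
IX_\nu'+X_\nu+X_\lambda+X_\mu&\text{given }\psi,\\
IX_\nu'+X_\nu+X_\mu+X_\mu'&\text{given }\bar\psi,
\end{cases}
\qquad
\mathbb E[A_k]=\frac1\lambda+\frac1\mu+\frac{\lambda}{\mu(\lambda+\mu)}+\frac{\lambda}{(\lambda+\mu)^2}. \tag{15}
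$$

The transform of $IX_\nu'+X_\nu$ is $(\nu^2+\mu z)/(z+\nu)^2$. The two conditional transforms are therefore

$$
\frac{\lambda\mu\,(\nu^2+\mu z)}{(z+\nu)^2(z+\lambda)(z+\mu)}
\qquad\text{and}\qquad
\frac{\mu^2(\nu^2+\mu z)}{(z+\nu)^2(z+\mu)^2}.
$$

For $\lambda\ne\mu$, their partial fractions give

$$
\begin{aligned}
f(a|\psi)&=\Big(\lambda\nu a+\mu+\frac{\nu^2}{\mu}\Big)e^{-\nu a}+(\lambda+2\mu)r\,e^{-\mu a}-\frac{\lambda D}{\mu(\lambda-\mu)}e^{-\lambda a},\\
f(a|\bar\psi)&=\frac{\mu^2}{\lambda^2}\Big[(2\lambda+3\mu+\lambda\nu a)e^{-\nu a}-\big(2\lambda+3\mu-\lambda(\lambda+2\mu)a\big)e^{-\mu a}\Big].
\end{aligned} \tag{16}
$$

Mixing the tails with weights $q$ and $p$, we obtain

$$
\begin{aligned}
\mathbb P(A_k>a)={}&\Big(\mu a+\frac{\lambda^2+2\lambda\mu+3\mu^2}{\lambda\nu}\Big)e^{-\nu a}-\frac{D}{\nu(\lambda-\mu)}e^{-\lambda a}\\
&+\Big(1+\frac{3\mu^3}{\lambda\nu(\lambda-\mu)}+q(\lambda+2\mu)a\Big)e^{-\mu a}.
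\end{aligned} \tag{17}
$$

This agrees with the June 2015 arXiv version of [1] after one misprint is corrected: the factor $1+(\lambda-\mu)$ in its $e^{-(\lambda+\mu)a}$ term should read $1+(\lambda-\mu)a$.

We have proved the following.

**Theorem (Costa, Codreanu and Ephremides [1]).** *Consider the queues of Section II, with any $\lambda,\mu>0$. Under policies (i), (ii) and (iii), respectively:*

- *The average age is almost surely given by (7), (10) and (14).*
- *The steady state peak age has the distribution and mean given by (8), (12) and (15), where $\mathbb P(\psi)=\mu/(\lambda+\mu)$ in the last two cases.*
- *For $\lambda\neq\mu$, these distributions have the explicit forms (9), (13) and (16)–(17).*

## V. Numerical Results

The table evaluates the formulas at $\mu=1$. Each entry lists the average age, followed by the mean peak age.

| $\lambda$ | M/M/1/1 | M/M/1/2 | M/M/1/2\* |
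|---|---|---|---|
| $0.5$ | 3.333, 4.000 | 3.286, 3.667 | 3.175, 3.556 |
| $1$ | 2.500, 3.000 | 2.667, 3.000 | 2.417, 2.750 |
| $2$ | 2.167, 2.500 | 2.643, 2.833 | 2.198, 2.389 |

By (6), the average ages differ only through $\mathbb P(B)+\mathbb P(C)$, which equals $p$, $2\pi_2$ and $\pi_2(1+pq)$ for the three policies. As $\lambda\to\infty$ these tend to $1$, $2$ and $1$. This gives the limits $2/\mu$, $3/\mu$ and $2/\mu$ found in [1].

Replacement always lowers the average age of M/M/1/2, by exactly $p^2/\mu$. It improves on M/M/1/1 if and only if $\pi_2(1+pq)<p$. By (2), this reduces to $p^2<q$, that is, $\lambda/\mu<(1+\sqrt5)/2$. The advantage in average age reported in [1] thus holds over the range $\lambda/\mu\le1.5$ examined there, but not at all loads, as the last row shows.

The mean peak ages exceed $1/\lambda+1/\mu$ by $1/\mu$, $2p/\mu$ and $(1-q^2)/\mu$. Since $1-q^2=p(1+q)<\min(1,2p)$, replacement is the best of the three policies for this metric at every load.

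## VI. Final Remarks

Both metrics come from one random time. Started from the stationary state, the refresh time has the distribution of the age. Started at the beginning of a service and added to an independent waiting time, it gives the peak age. The policy affects the average age only through the probabilities that two optional waits for a tick are needed.

The argument relies on Poisson arrivals and exponential service, which are the assumptions of [1]. With other service distributions, stages 1 and 3 involve residual service times that depend on the past. Those models are treated in [4], [6] and [7], and we claim no simplification for them.
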